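# Resistance Balls on Planar Graphs: Universality, Treewidth and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the balls of the $p$-resistance metric of a graph, which Pasteris et al. (2024) use as an inductive bias for contextual bandits with abstention. For $p=1$ and $p=\infty$ these balls have VC dimension at most 4 on planar graphs. We ask what happens in between, in particular for ordinary effective resistance ($p=2$).

We show that for every $1<p<\infty$, any real $n\times k$ matrix is, up to shift and scale, a table of $p$-resistances in a weighted planar graph with at most $8nk$ nodes. The VC dimension on planar graphs with $N$ nodes therefore reaches $(1+o(1))\log_2N$, the maximum for any metric. It remains unbounded without weights. For $p=2$, it is bounded on a minor-closed class exactly when the class has bounded treewidth. For every other $p\in(1,\infty)$, treewidth two already gives the maximum. As an application, we determine the minor-closed classes on which bandits with effective-resistance balls and uniformly random contexts admit sublinear regret independent of $N$.

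## 1 Introduction

We consider contextual bandits whose contexts are the $N$ nodes of a known graph. The CBA algorithm of Pasteris et al. (2024) competes with any policy that plays a fixed action on each of $M$ disjoint balls and abstains elsewhere. With $K$ actions and $T$ trials, its regret is $O(\sqrt{MKT\ln N})$. Its authors propose the balls of the $p$-resistance metric $d_p$, and experiment with $p=1$ (cuts), $p=2$ (effective resistance) and $p=\infty$ (shortest paths).

That regret bound uses only the number of balls. It leaves open whether being a resistance ball says anything more about a set of nodes, at least when the graph is sparse. Concretely: *do the resistance balls of a planar graph have bounded VC dimension?*

There are good reasons to expect so. The answer is yes at both ends of the range of $p$. Moreover, the nodes that are closer in effective resistance to $y$ than to $y'$ form a connected set, by the maximum principle. Connectivity of this kind drives the proof for shortest paths.

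We show that the answer is no for every $1<p<\infty$, and that for $p=2$ the governing parameter is treewidth. The table gives the largest VC dimension of $d_p$-balls on weighted graphs of each type. Here "max" means $(1+o(1))\log_2N$, and the bold entries are our contribution.

| | Trees | Treewidth $w\ge2$ | Planar | All graphs |
|---|---|---|---|---|
| $p=1$ | $\le2$ | $\le2$ | $\le2$ | $\le2$ |
| $p=\infty$ | $\le2$ | $\le w+1$ | $\le4$ | max |
| $p=2$ | $\le2$ | $\boldsymbol{\Theta(w)}$ | **max** | max |
| other $p$ | $\le2$ | **max** | **max** | max |

The main step is a planar resistor network, the *folded grid*, in which arbitrarily many pairs of nodes interact independently although no wires cross.

### 1.1 Additional related work

The closest earlier result is due to Chepoi et al. (2007), in the form given by Bousquet and Thomassé (2015): shortest-path balls of a graph with no $K_h$ minor have VC dimension at most $h-1$. This theory has been extended to directed graphs (Le and Wulff-Nilsen, 2024) and to sharper counts of traces (Joret and Rambaud, 2023). Bhusal et al. (2026) study ball classifiers in normed and other metric spaces. We know of no earlier study of the VC dimension of resistance balls.

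The $p$-resistance was developed for learning by Herbster and Lever (2009) and Alamgir and von Luxburg (2011). Von Luxburg et al. (2014) show that in many large random graphs, effective resistance is close to a sum of two terms, one for each endpoint. Our result concerns the remainder after such a sum is subtracted.

When all terminals of a planar network lie on one face, the minors of its response matrix obey sign constraints (Curtis et al., 1998). Our terminals are spread over many faces. We choose conductances one layer at a time, in the spirit of the reconstruction procedure of Curtis and Morrow (1990).

## 2 Problem formulation and notation

Graphs are finite, connected and undirected, with node set $\mathcal X$ and $N:=|\mathcal X|\ge2$. Each edge has a *conductance* $c_e>0$. The graph is *unweighted* if all conductances equal 1. We write $\nabla_e\phi$ for the difference of $\phi:\mathcal X\to\mathbb R$ across $e$. For $1\le p<\infty$ and $x\ne y$, let

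$$d_p(x,y):=\Big(\min_{\phi(x)-\phi(y)=1}\sum_ec_e|\nabla_e\phi|^p\Big)^{-1/p}.$$

Let $d_\infty$ be the shortest-path metric. A *ball* is a set $\{y: d_p(x,y)\le\kappa\}$. A set $Y$ is *shattered* if each of its subsets is the intersection of $Y$ with a ball. We denote the largest size of a shattered set by $\mathrm{vc}_p(G)$.

One centre yields at most $d$ nonempty subsets of a $d$-element set. Shattering thus requires $2^d\le Nd+1$, and so $\mathrm{vc}_p(G)\le(1+o(1))\log_2N$.

For $1<p<\infty$, put $q:=p/(p-1)$ and call $\varrho_e:=c_e^{1-q}$ the *resistance* of $e$. We normalize the $p$-resistance as $R_p:=d_p^{\,q}$, which has the same balls as $d_p$. Homogeneity and convex duality (see Alamgir and von Luxburg, 2011) give

$$R_p(x,y)=\max_\phi\Big(q(\phi(x)-\phi(y))-(q-1)\sum_ec_e|\nabla_e\phi|^p\Big),\tag{1}$$

$$R_p(x,y)=\min\Big\{\sum_e\varrho_e|f_e|^q: f\text{ is a unit flow from }x\text{ to }y\Big\}.\tag{2}$$

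The optimal potential and flow satisfy Ohm's law $\nabla_e\phi=\varrho_eh(f_e)$, where $h(s):=\operatorname{sgn}(s)|s|^{q-1}$. Resistances add in series and conductances add in parallel. Also, $R_p$ is additive across a cut node, and attaching a graph at a single node leaves the existing distances unchanged.

We abbreviate $R_2$ to $R$. If $L$ is the Laplacian, then $R(x,y)=(1_x-1_y)^\top L^+(1_x-1_y)$. Hence, if $\phi$ is the potential of the unit current from $y$ to $y'$,

$$R(x,y)-R(x,y')+2\phi(x)\quad\text{does not depend on }x.\tag{3}$$

## 3 Main result

Our main result, proved in Appendices A and B, says that a table of planar resistances can have any shape.

**Theorem 3.1.** *Let $1<p<\infty$ and $A\in\mathbb R^{n\times k}$. There are a weighted planar graph with at most $8nk$ nodes, distinct leaves $z_1,\dots,z_n,y_1,\dots,y_k$, and numbers $\kappa,\delta>0$ such that*

$$R_p(z_i,y_j)=\kappa+\delta A_{ij}\qquad\text{for all }i\in[n],\ j\in[k].$$

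*If $p=2$, the graph has treewidth at most $2k+1$. If $p\ne2$, deleting one node leaves a tree, so the treewidth is at most 2.*

Given any sets $B_1,\dots,B_n\subseteq[k]$, put $A_{ij}=-1$ for $j\in B_i$ and $A_{ij}=1$ otherwise. The ball $\{y:R_p(z_i,y)\le\kappa\}$ then contains $y_j$ exactly when $j\in B_i$. So every set system occurs among the traces of planar resistance balls, in a graph whose size is proportional to that of its incidence matrix. Taking all $n=2^k$ subsets gives the following.

**Corollary 3.2.** *For $1<p<\infty$, the largest value of $\mathrm{vc}_p$ on weighted planar graphs with at most $N$ nodes is $(1+o(1))\log_2N$. For $p\ne2$, the same holds on graphs of treewidth at most 2.*

Unboundedness does not require weights.

**Proposition 3.3.** *There are arbitrarily large unweighted simple planar graphs with $\mathrm{vc}_2\in\Omega(\sqrt{\ln N})$. For $p\in(1,\infty)\setminus\{2\}$, $\mathrm{vc}_p$ is unbounded on unweighted graphs of treewidth 2.*

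For effective resistance there is a converse, which holds graph by graph. It is proved in Appendix C.

**Theorem 3.4.** *Let $G$ have treewidth $w$. Every choice of conductances gives $\mathrm{vc}_2(G)\le3w+8$, and some choice gives $\mathrm{vc}_2(G)\in\Omega(\ln w)$. On a minor-closed class, with or without weights, $\mathrm{vc}_2$ is bounded if and only if treewidth is bounded.*

Neither order of growth can be improved. The graphs of Theorem 3.1 attain $\Omega(w)$, while the $w\times w$ grid has $\mathrm{vc}_2\in O(\ln w)$ by the counting bound of Section 2.

We now compare these results with the remaining entries of the table.

- The metric $d_1$ is an ultrametric, so any two balls are nested or disjoint. No three nodes are shattered.
- The bounds for $d_\infty$ follow from the theorem quoted in Section 1.1. On general graphs, radius-one balls in an incidence graph attain the maximum.
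- On a tree, $R_p$ is a path metric. Among three nodes, one that is closest to their median lies in every ball containing the other two. So treewidth two is the least possible in Corollary 3.2.

Our constructions rely on very small differences between distances, and we claim nothing about balls that are required to have a margin. For unweighted planar graphs, the exact growth of $\mathrm{vc}_2$ between $\sqrt{\ln N}$ and $\ln N$ remains open.

## 4 The folded grid

To prove Theorem 3.1 it suffices to find nodes $o_i,\ell_j$ and numbers $\alpha_i,\beta_j$ with

$$R_p(o_i,\ell_j)=\alpha_i+\beta_j+\delta A_{ij}.\tag{4}$$

Indeed, for large $\kappa$ we can then attach a leaf $z_i$ to $o_i$ with resistance $\kappa/2-\alpha_i$, and a leaf $y_j$ to $\ell_j$ with resistance $\kappa/2-\beta_j$. This section builds the network for $p=2$ and derives the identity on which it rests.

Begin with the following tree $\mathcal T$ of unit resistors.

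1. The *spine* is a path $v_0,v_1,\dots,v_k$.
2. For $j\in[k]$, *leg* $j$ joins a new node $\ell_j$ to $v_{j-1}$.
3. For $-k\le m\le k$, *column* $m$ is a path $(m,0),(m,1),\dots,(m,n)$. Its foot $(m,0)$ is $\ell_m$ if $m>0$, and $v_{-m}$ otherwise.

For each *level* $j\in[k]$ and *height* $i\in[n]$, add two *rungs*. The right rung runs from $(j,i)$ to $(j-1,i)$ and has conductance $\varepsilon(1+g_{j,i})$. The left rung runs from $(-j,i)$ to $(-j+1,i)$ and has conductance $\varepsilon$. The number $\varepsilon>0$ and the vectors $g_j\in\mathbb R^n$ will be small. Set $o_i:=(0,i)$. For $k=n=2$ the network is:

```
 *-----*-----o2----*-----*
 |     |     |     |     |
 *-----*-----o1----*-----*
 |     |     |     |     |
 v2----v1----v0----l1    l2
       |_________________|
```

The legs can be drawn as nested arcs below the grid, so the network is planar. The bag of all $2k+1$ feet contains the spine and legs. Sweeping it upwards one node at a time shows that the treewidth is at most $2k+1$. Including the leaves, there are $(2k+1)(n+1)+n+k\le8nk$ nodes.

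Let $\phi_j$ be the potential of the unit current from $\ell_j$ to $v_k$. Define $\psi_j\in\mathbb R^n$ by $\psi_{j,i}:=\phi_j(o_i)-\phi_j(v_0)$. By (3),

$$R(o_i,\ell_j)=\underbrace{R(o_i,v_k)-R(v_0,v_k)}_{\alpha_i}+\underbrace{R(v_0,\ell_j)}_{\beta_j}-2\psi_{j,i}.\tag{5}$$

Our task is therefore to prescribe the vectors $\psi_j$.

Without rungs, and relative to $v_0$, the $j$-th current puts column $j$ at potential $1$, column $-j$ at $-1$, and all columns between them at $0$. The rungs let these two signals leak towards the middle column. We will see that they cancel there to leading order, and that a slight imbalance at level $j$ leaves any residue we choose.

For ordered pairs of nodes $e,e'$, consider their directed paths in $\mathcal T$. Let $\langle e,e'\rangle$ be the number of edges that both traverse in the same direction, minus the number traversed in opposite directions. This is the voltage across $e$ when a unit current is sent through $\mathcal T$ along $e'$.

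Let $J$ be the vector of rung currents under $\phi_j$. By superposition, the voltage across any pair $e$ is

$$\langle e,(\ell_j,v_k)\rangle-\sum_{\text{rungs }e'}\langle e,e'\rangle J_{e'}.\tag{6}$$

Index the rungs by level, with right rungs before left rungs within each level. Put $Z:=(\langle e,e'\rangle)_{e,e'}$ and $b_j:=(\langle e,(\ell_j,v_k)\rangle)_e$. Let $C$ be the diagonal matrix whose block at level $j$ is $C_j:=\operatorname{diag}(\mathbf 1+g_j,\mathbf 1)$. Ohm's law on the rungs reads $J=\varepsilon C(b_j-ZJ)$. For small $\varepsilon$ it gives

$$J=\sum_{m\ge0}(-\varepsilon CZ)^m\,\varepsilon Cb_j.\tag{7}$$

The tree paths of the rungs at level $j$ are as follows.

- A left rung descends column $-j$, crosses $v_j\to v_{j-1}$, and climbs column $-j+1$.
- A right rung descends column $j$, crosses $\ell_j\to v_{j-1}\to v_{j-2}\to\ell_{j-1}$, and climbs column $j-1$. For $j=1$ the middle part is just $\ell_1\to v_0$.

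Define the $n\times n$ matrices $\Gamma:=(\min\{i,i'\})_{i,i'}$ and $U:=\mathbf 1\mathbf 1^\top$, and set

$$P:=\begin{pmatrix}\Gamma+U&0\\-U&\Gamma\end{pmatrix},\qquad S:=\begin{pmatrix}I&I\end{pmatrix},\qquad\zeta:=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

Comparing the paths gives four facts.

1. Blocks of $Z$ between levels that differ by two or more are zero.
2. The block of $-Z$ with rows at level $j$ and columns at level $j+1$ is $P$. The two copies of $\Gamma$ come from columns $\pm j$, the term $+U$ from leg $j$, and the term $-U$ from the spine edge $v_jv_{j-1}$.
3. The vector $b_j$ vanishes at levels below $j$ and equals $\zeta$ at level $j$.
4. Applying (6) to $e=(o_i,v_0)$ shows that $\psi_j$ is $\Gamma S$ times the level-1 part of $J$.

By facts 1 and 3, the terms of (7) with $m<j-1$ vanish at level 1. In the term with $m=j-1$, each factor $Z$ must lower the level by one. Hence

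$$\psi_j=\varepsilon^j\Phi_j(g)+O(\varepsilon^{j+1}),\qquad\Phi_j(g):=\Gamma S\,C_1PC_2P\cdots PC_j\,\zeta.\tag{8}$$

The cancellation comes from the identities

$$SP=\Gamma S,\qquad S\zeta=0.\tag{9}$$

Although the network is not mirror-symmetric, the contribution of each leg exactly offsets that of a spine edge.

## 5 Contextual bandits with resistance balls

We return to the bandit problem. On trial $t$ the learner sees a node $x_t$. It either abstains, earning zero, or plays some $a\in[K]$, earning and observing $r_{t,a}\in[-1,1]$. Contexts and rewards are generated before play begins. A comparator consists of at most $M$ disjoint balls, fixed in advance, with one action for each, and it abstains outside them. *Regret* is the comparator's expected total reward minus the learner's.

When contexts are adversarial, thresholds on a path already force a dependence on $\ln N$ (Ben-David et al., 2009). We therefore draw the contexts independently and uniformly from $\mathcal X$, as in the experiments of Pasteris et al. (2024). Rewards remain arbitrary. The upper bound below uses the standard device of running an expert algorithm on a cover (cf. Beygelzimer et al., 2011).

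**Corollary 5.1.** *Let $d=\mathrm{vc}_p(G)$ and $T\ge2$. Given $M$, CBA on a suitable subfamily of balls has regret $O(\sqrt{dMKT\ln(KT)})$. In particular, for $p=2$ and treewidth $w$, the regret is $O(\sqrt{wMKT\ln(KT)})$, whatever the value of $N$.*

*Proof.* Regret never exceeds $2T$, so assume $M\le T$. Set $\gamma:=T^{-3}$, and take a maximal family of balls whose pairwise symmetric differences have probability greater than $\gamma$. By Haussler (1995), it has at most $e(d+1)(2e/\gamma)^d$ members. Create one expert for each member and action. Their number $E$ satisfies $\ln E\in O(d\ln(KT))$.

Run CBA with initial weights $1/E$ and rate $\eta\in(0,1)$. Consider any set of at most $M$ experts, no two of which are awake on the same trial. Theorem 3.1 of Pasteris et al. (2024) bounds the regret against this set by

$$(M\ln E+1)/\eta+\eta(12K+2)T.$$

Replace each comparator ball by a member of the family within distance $\gamma$. With probability at least $1-MT\gamma\ge1-1/T$, every replacement agrees with its original on all $T$ contexts, and the bound applies. The opposite event adds at most 2 to the regret. Optimizing $\eta$ gives the claim, which is trivial if the optimizer is at least 1. ∎

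### 5.1 A lower bound

For $d_1$ and $d_\infty$, Corollary 5.1 gives regret $O(\sqrt{MKT\ln(KT)})$ on all planar graphs. No other value of $p$ allows this.

**Proposition 5.2.** *Let $1<p<\infty$ and $M,k\ge1$. There is a weighted planar graph with $N\le16Mk2^k$ nodes on which, for every $K$ and $T$, every learner has regret at least*

$$\tfrac1{24}\min\{T,\sqrt{MkT}\}$$

*for some comparator and some i.i.d. context–reward sequence with uniform contexts. For $p\ne2$, the graph has treewidth at most 2.*

The proof is in Appendix D. Since $k\in\Omega(\ln(N/M))$, the logarithm in the CBA bound is necessary when $K$ is constant, $M\le N^{1-\Omega(1)}$ and $T\ge Mk$, even for planar graphs and i.i.d. data. Taking $k=T$ forces linear regret against a single ball. Together with Corollary 5.1, this shows that a minor-closed class admits a sublinear regret bound for $d_2$-balls, independent of $N$, if and only if it has bounded treewidth.

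## A Folded grid analysis

Throughout, $\|\cdot\|$ is the maximum norm or the induced operator norm, and $A_j$ is the $j$-th column of $A$. The matrix $\Gamma$ has a tridiagonal inverse, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Thus $\|\Gamma^{-1}\|\le4$.

*Proof of Theorem 3.1 for $p=2$.* By (7) and (8), the function $F_j(\varepsilon,g):=\varepsilon^{-j}\psi_j$ extends analytically to a neighbourhood of $(0,0)$, with $F_j(0,g)=\Phi_j(g)$.

The vector $\Phi_j$ does not depend on $g_{j+1},\dots,g_k$. When $g_1=\dots=g_{j-1}=0$, (9) gives

$$\Phi_j(g)=\Gamma SP^{j-1}C_j\zeta=\Gamma^jSC_j\zeta=\Gamma^jg_j.$$

Hence $F(0,0)=0$, and the Jacobian of $F$ in $g$ at the origin is block triangular with invertible diagonal blocks $\Gamma,\Gamma^2,\dots,\Gamma^k$.

Apply the inverse function theorem to $(\varepsilon,g)\mapsto(\varepsilon,F(\varepsilon,g))$. For a fixed small $\varepsilon>0$, it shows that $F(\varepsilon,\cdot)$ attains every value in a neighbourhood of zero at some $g$ with $\|g\|<1$. All conductances are then positive. Choose $\delta>0$ so small that $(-\tfrac12\delta\varepsilon^{-j}A_j)_{j\in[k]}$ lies in this neighbourhood. Then $\psi_j=-\tfrac12\delta A_j$ for all $j$, and (5) becomes (4). ∎

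### A.1 Unweighted case

*Proof of Proposition 3.3.* For $p\ne2$, take a shattering graph from Theorem 3.1. The inequalities that witness shattering are strict, and $R_p$ is continuous and homogeneous in the resistances. We may therefore scale all resistances by a large factor, round them to integers, and replace edges by paths. The treewidth remains at most 2.

For $p=2$ we make the preceding proof quantitative. Let $n=2^k$, and let the rows of $A$ be all vectors in $\{-1,1\}^k$. Set

$$\Lambda:=100n^2,\qquad\delta:=\Lambda^{-k-1},\qquad\varepsilon:=\Lambda^{-2k-3}.$$

We have $\|\Gamma S\|,\|P\|\le2n^2$ and $\|b_j\|\le3$. Each row of $Z$ has at most $6n$ nonzero entries, each of absolute value at most $2n+3$, so $\|Z\|\le30n^2$.

*Choosing the rungs.* Define $Q_1:=S$ and $Q_{j+1}:=\Gamma^{-1}Q_jC_jP$. Let $Q_j'$ consist of the first $n$ columns of $Q_j$. Then

$$\Phi_j=\Gamma^jQ_jC_j\zeta=\Gamma^j(Q_j\zeta+Q_j'g_j).$$

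We choose $g_1,\dots,g_k$ in order, maintaining $\|Q_j-S\|\le\Lambda^j\delta$. This bound gives $\|Q_j'-I\|\le1/2$ and, by (9), $\|Q_j\zeta\|\le\Lambda^j\delta$. Hence

$$g_j:=(Q_j')^{-1}(\delta\Gamma^{-j}A_j-Q_j\zeta)$$

satisfies $\Phi_j=\delta A_j$ and $\|g_j\|\le2(4^j+\Lambda^j)\delta\le4\Lambda^j\delta\le1/25$. Again by (9), $Q_{j+1}-S=\Gamma^{-1}(Q_jC_j-S)P$. Therefore

$$\|Q_{j+1}-S\|\le8n^2\big(\Lambda^j\delta+\tfrac32\|g_j\|\big)\le56n^2\Lambda^j\delta\le\Lambda^{j+1}\delta,$$

which completes the induction.

*Rounding.* Round each rung resistance to the nearest integer. Each entry of $C$ changes by at most $\varepsilon$ and stays below 2. So $\Phi_j$ changes by at most $j\varepsilon2^{j-1}(2n^2)^j\le\varepsilon\Lambda^j$. The terms of (7) with $m\ge j$ contribute at most

$$2n^2\cdot6\varepsilon\sum_{m\ge j}(60n^2\varepsilon)^m\le(\Lambda\varepsilon)^{j+1}$$

to $\psi_j$. Thus $\|\varepsilon^{-j}\psi_j-\delta A_j\|\le2\varepsilon\Lambda^{k+1}\le\delta/2$, and in particular

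$$A_{ij}\psi_{j,i}\ge\varepsilon^{k+1}.\tag{10}$$

Replace each rung by the equivalent path of at most $2/\varepsilon$ unit edges.

*Equalizing.* In (5) we have $0\le\beta_j\le k$. We want to attach $y_j$ to $\ell_j$ through resistance $k+2-\beta_j\ge2$, with error at most $\varepsilon^{k+1}$.

Hall (1947) proved that every real number is an integer plus two continued fractions $[0;a_1,a_2,\dots]$ with all $a_i\in\{1,2,3,4\}$. For a number that is at least 2, the integer is positive. Truncating a fraction after $m$ terms changes it by at most $2^{1-m}$. The truncation is the resistance of a series–parallel ladder with at most $4m$ unit edges, built by alternating parallel and series connections (see also Chan et al., 2025). So a planar network with $O(k\ln(1/\varepsilon))$ unit edges achieves the required accuracy.

By (5) and (10), we now have $R(o_i,y_j)\le\alpha_i+k+2$ exactly when $A_{ij}=1$. Hence the $y_j$ are shattered. Subdividing every edge once makes the graph simple and doubles all existing resistances. The result has $2^{O(k^2)}$ nodes. ∎

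## B The case $p\ne2$

Here we exploit the nonlinearity of Ohm's law. Put $\gamma:=\min\{p,q\}\in(1,2)$. We need two elementary facts, the second being the usual envelope argument.

**Lemma B.1.** *For distinct reals $s_0,\dots,s_k$, there are $0<\tau_1<\dots<\tau_{k+1}<1$ such that the vectors $u_j:=(|\tau_m-s_j|^\gamma)_{m\in[k+1]}$, for $0\le j\le k$, are linearly independent.*

*Proof.* It suffices to show that the functions $|\tau-s_j|^\gamma$ are linearly independent on $(0,1)$. Suppose a combination with coefficients $\lambda_j$ vanishes. Differentiate it $m$ times at a point $\tau$ different from every $s_j$. As $\gamma$ is not an integer, this gives $\sum_j\lambda_j|\tau-s_j|^\gamma(\tau-s_j)^{-m}=0$ for every $m\ge0$. The Vandermonde determinant forces $\lambda=0$. ∎

**Lemma B.2.** *Let $\mathcal D$ and $\Theta$ be compact metric spaces. Let $F:\mathcal D\to\mathbb R$ and $H:\mathcal D\times\Theta\to\mathbb R$ be continuous, and let $F$ have a unique minimizer $f^*$. As $\varepsilon\downarrow0$, uniformly in $\theta$,*

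$$\min_f\big(F(f)+\varepsilon H(f,\theta)\big)=F(f^*)+\varepsilon H(f^*,\theta)+o(\varepsilon).$$

*Proof.* Any minimizer $f'$ has $F(f')\le F(f^*)+2\varepsilon\max|H|$, so it tends to $f^*$ uniformly in $\theta$. The minimum lies between $F(f^*)+\varepsilon H(f',\theta)$ and $F(f^*)+\varepsilon H(f^*,\theta)$. ∎

*Proof of Theorem 3.1 for $p\ne2$.* Join two nodes $a,b$ by $n$ *branches* $a,o_i,b$ and by one further path $a,\ell_1,\dots,\ell_k,b$. All edges have resistance 1.

Send a unit current from $o_i$ to $\ell_j$, and let $\sigma_j$ be the current from $o_i$ to $a$. By symmetry it does not depend on $i$. The voltage from $a$ to $b$ is

$$V_j=h(1-\sigma_j)-h(\sigma_j).$$

Every other branch carries $h^{-1}(V_j/2)$ from $a$ to $b$. So the current from $a$ towards $\ell_j$ is $\mu_j:=\sigma_j-(n-1)h^{-1}(V_j/2)$, and

$$V_j=j\,h(\mu_j)-(k+1-j)\,h(1-\mu_j).\tag{11}$$

If $\sigma_j\le0$, then $V_j>0$ and $\mu_j\le0$, contradicting (11). The case $\sigma_j\ge1$ is symmetric, so $0<\sigma_j<1$. Moreover, $\sigma_j$ determines $V_j$ and $\mu_j$. Since $h(\mu)+h(1-\mu)>0$ for every $\mu$, (11) then determines $j$. Hence the $\sigma_j$ are distinct.

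We now perturb branch $i$ using a positive vector $w_i\in\mathbb R^{k+1}$.

*Suppose $p<2$.* Apply Lemma B.1 with $s_0:=-1$ and $s_j:=h((1-\sigma_j)/\sigma_j)$. Subdivide the edge $o_ia$ at resistances $\tau_1,\dots,\tau_{k+1}$ from $o_i$. Join the $m$-th new node to $b$ with conductance $\varepsilon w_{i,m}$.

At $\varepsilon=0$, under the current from $o_i$ to $\ell_j$, the voltage across the $m$-th added edge is $h(\sigma_j)(s_j-\tau_m)$ in branch $i$. In every other branch it is $(V_j/2)(\tau_m-s_0)$. We apply Lemma B.2 to the negative of (1). By the maximum principle we may restrict to potentials that vanish at $\ell_j$ and lie between 0 and the unperturbed resistance. Strict convexity gives uniqueness at $\varepsilon=0$.

*Suppose $p>2$.* Apply Lemma B.1 with $s_0:=0$ and $s_j:=1/(1-\sigma_j)$. Put $\tau_0:=0$ and $\tau_{k+2}:=1$. Replace branch $i$ by a path of $k+2$ nodes starting at $o_i$, whose $m$-th edge has resistance $\varepsilon w_{i,m}$. Join its $m$-th node to $b$ with conductance $\tau_m-\tau_{m-1}$, and its last node to $a$ with resistance 1.

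At $\varepsilon=0$ this is equivalent to the original branch. Under the current from $o_i$ to $\ell_j$, the $m$-th path edge carries $(1-\sigma_j)(s_j-\tau_m)$ in branch $i$. In every other branch it carries $h^{-1}(V_j/2)(\tau_m-s_0)$, up to sign. We apply Lemma B.2 to (2). Optimal flows are acyclic, so we may restrict to $|f_e|\le1$. The optimum at $\varepsilon=0$ is unique, by strict convexity and because the edges of resistance zero form a forest.

In both cases we obtain

$$R_p(o_i,\ell_j)=R_j^0+\varepsilon\Big(\lambda_j\,w_i\cdot u_j+\lambda_j'\sum_{i'\ne i}w_{i'}\cdot u_0\Big)+o(\varepsilon),\tag{12}$$

uniformly for $w$ in compact sets of positive vectors. The constants $R_j^0,\lambda_j,\lambda_j'$ do not depend on $i$ or $w$, and $\lambda_j\ne0$.

By linear independence, there are vectors $u_1^*,\dots,u_k^*$ such that $\lambda_ju_j^*\cdot u_j=1$ and $u_j^*\cdot u_{j'}=0$ for all $j'\in\{0,\dots,k\}\setminus\{j\}$. For $\theta\in[-\theta_0,\theta_0]^{n\times k}$, set $w_i:=\mathbf 1+\sum_j\theta_{ij}u_j^*$. Take $\theta_0>0$ small enough that these vectors are positive. Then (12) reads

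$$R_p(o_i,\ell_j)=\beta_j(\varepsilon)+\varepsilon\big(\theta_{ij}+\xi_{ij}(\theta)\big).$$

Here $\beta_j(\varepsilon)$ does not depend on $i$ or $\theta$. The error $\xi$ is continuous in $\theta$ and tends uniformly to zero with $\varepsilon$.

Fix $\varepsilon$ so that all $|\xi_{ij}|\le\theta_0/2$, and fix $\delta'>0$ so that all $|\delta'A_{ij}|\le\theta_0/2$. The map $\theta\mapsto\delta'A-\xi(\theta)$ sends the cube to itself, so Brouwer's theorem gives a fixed point. At that point (4) holds with $\delta=\varepsilon\delta'$.

Deleting $b$ leaves a tree. The graph thus has treewidth at most 2, and is therefore planar. Including the leaves, it has $nk+3n+2k+2\le8nk$ nodes. ∎

## C Treewidth proof

*Proof of Theorem 3.4.* The upper bound combines a balanced separator with the dimension argument of Dudley (1978).

Let $Y$ have $3(w+3)$ nodes. By Robertson and Seymour (1986), we can write $\mathcal X=X_1\cup X_2$ such that:

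- the set $W:=X_1\cap X_2$ has at most $w+1$ nodes;
- no edge joins $X_1\setminus W$ to $X_2\setminus W$;
- each $X_i\setminus W$ contains at most two thirds of $Y$.

By distributing $Y\cap W$ between the two sides, we can partition $Y$ into $Y_1\subseteq X_1$ and $Y_2\subseteq X_2$, each with at least $w+3$ nodes. The set $W$ is nonempty because $G$ is connected.

Fix $x\in X_1$. Let $\omega_x$ be the distribution of the first node of $W$ visited by the weighted random walk from $x$. For $y,y'\in Y_2$, (3) shows that $R(\cdot,y)-R(\cdot,y')$ is harmonic on $X_1\setminus W$. Hence

$$R(x,y)-R(x,y')=\sum_{v\in W}\omega_x(v)\big(R(v,y)-R(v,y')\big).$$

So for every radius $\kappa$, the function $\kappa-R(x,\cdot)$ on $Y_2$ lies in the span of $\mathbf 1$ and the functions $R(v,\cdot)$ with $v\in W$. This space does not depend on $x$ and has dimension at most $w+2$.

Take a nonzero $\lambda\in\mathbb R^{Y_2}$ orthogonal to this space. Its entries sum to zero, so some are negative. Put $D_2:=\{y\in Y_2:\lambda_y>0\}$. If a ball centred at $x\in X_1$ met $Y_2$ exactly in $D_2$, then $\sum_y\lambda_y(\kappa-R(x,y))>0$, a contradiction. Symmetrically, some $D_1\subseteq Y_1$ is not cut out by any ball centred in $X_2$. Thus no ball meets $Y$ exactly in $D_1\cup D_2$, and $\mathrm{vc}_2(G)\le3w+8$.

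For the lower bound we use two theorems. There is an absolute constant $c>0$ such that every graph of treewidth $w$ has a square grid of side $\Omega(w^c)$ as a minor (Chekuri and Chuzhoy, 2016). Every simple planar graph with $m$ nodes is a minor of a square grid of side $O(m)$ (Robertson et al., 1994). So $G$ has as a minor a graph $H$ from Theorem 3.1 that shatters $\Omega(\ln w)$ nodes.

As $G$ is connected, we may assume that the branch sets of this minor partition $\mathcal X$. For each edge of $H$, give its conductance to one corresponding edge of $G$. Give conductance $1/\theta$ to edges inside branch sets, and $\theta$ to all remaining edges. Lift an optimal potential of $H$ in (1), and extend an optimal flow of $H$ through the branch sets in (2). Each objective changes by $O(\theta)$. So the resistances between representatives of branch sets converge to those of $H$ as $\theta\downarrow0$, and the strict inequalities that witness shattering persist for small $\theta$.

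Finally, the same two theorems show that a minor-closed class of unbounded treewidth contains every planar graph, including the unweighted graphs of Proposition 3.3. ∎

## D Lower bound proof

*Proof of Proposition 5.2.* Take the graph of Theorem 3.1 that shatters $y_1,\dots,y_k$ with balls of $R_p$-radius $\kappa$. It has at most $8k2^k$ nodes. Replace each leaf $y_j$ by a *group* of $8\cdot2^k$ identical leaves. Chain $M$ copies of the result together by bridges of resistance greater than $\kappa$.

The graph is planar, has $N\le16Mk2^k$ nodes, and has treewidth at most 2 when $p\ne2$. It has $d:=Mk$ groups, each of probability between $1/(2d)$ and $1/d$. A ball of radius $\kappa$ stays within one copy. So for any collection of groups, there are $M$ disjoint balls that cover those groups and miss all the others.

We conclude with Assouad's method (Tsybakov, 2009). Let $\Delta:=\tfrac13\min\{1,\sqrt{d/T}\}$, and draw $\sigma\in\{-1,1\}^d$ uniformly. When the context lies in group $g$, all $K$ actions share a fresh $\pm1$ reward of mean $\sigma_g\Delta$. Elsewhere the reward is zero. The comparator covers exactly the groups with $\sigma_g=1$. On a group, the learner incurs regret $\Delta$ whenever its choice between playing and abstaining differs from the comparator's. All other trials contribute zero.

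Flipping $\sigma_g$ changes the law of the history before any trial by relative entropy at most

$$\frac Td\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{3T\Delta^2}{d}\le\frac13.$$

By Pinsker's inequality, the total variation distance is below $1/2$. The context $x_t$ is independent of that history. So, given that $x_t$ lies in group $g$, the learner chooses wrongly with probability at least $1/4$, averaged over $\sigma_g$. The groups have total probability at least $1/2$. Hence the average regret is at least $\Delta T/8=\tfrac1{24}\min\{T,\sqrt{dT}\}$, and some $\sigma$ attains it. ∎
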